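# Global Optimality of Greedy Scheduling in Markov-Modeled Downlinks with Ordered, Singular Three-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A base station serves one of $N$ users per slot and learns the channel state of that user only. The channels are independent copies of a three-state Markov chain whose transition probabilities obey the ordering of Murugesan and Schniter. For two users, a constant middle column of the transition matrix and one further inequality, those authors proved the greedy policy optimal within a restricted class of policies, and conjectured global optimality. We prove the conjecture without the further inequality. The result holds for every number of users, horizon and discount factor, and for all initial beliefs in the convex hull of the rows of the matrix. When the three rewards are distinct, optimality in this sense holds if and only if the matrix is singular. The positive result extends to stochastically monotone rank-two chains with any number of states, under one explicit inequality. For a system started in steady state, greedy scheduling also remains exactly optimal on a full-dimensional neighborhood of almost every ordered matrix with constant middle column. The neighborhood does not depend on the number of users or the horizon.

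## 1 Introduction

An opportunistic scheduler raises the throughput of a downlink by serving a user whose channel is currently strong. When the channels have memory and only the served user reports its state, each decision also determines what the scheduler will know later. The greedy, or myopic, policy ignores this second effect. For identical, positively correlated two-state channels it is nevertheless optimal. This was shown for two channels by Zhao, Krishnamachari and Liu [2] and for any number of channels by Ahmad et al. [3]; see also [4].

Murugesan and Schniter [1] studied two users with three-state channels. Under an ordering of the transition probabilities, recalled in (1) below, and the conditions
$$p_{12}=p_{22}=p_{32},\qquad p_{23}p_{31}\ge p_{21}p_{13},$$
they proved that greedy is best among the policies that never leave a user just seen in state 3 [1, Proposition 12]. They conjectured that it is best among all policies [1, Conjecture 13].

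The closest later result is due to Ouyang and Teneketzis [5], who allow any number of users and states. They require well-separated rewards. They also require that every observation place the served user either above or below all waiting users, which makes greedy a round robin. For three states this means that $\mathbf p_3P\le_{st}\mathbf p_2$ or $\mathbf p_1P\ge_{st}\mathbf p_2$, where $\mathbf p_j$ is row $j$ of the transition matrix $P$. Wang [6] allows noisy observations under a different separation condition. For matrices with constant middle column, that condition forces the product of the discount factor and the second eigenvalue to be at most $1/2$. Further closed-form sufficient conditions appear in [7, 8], service of $N-1$ out of $N$ users is treated in [9], and [10] is a recent survey. To our knowledge, none of these works settles the conjecture.

We obtain three results. None of them assumes a round robin structure, separated rewards or a small discount factor.

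- Under (1), a constant middle column alone makes greedy globally optimal, for any number of users and all initial beliefs in the convex hull of the rows (Corollary 8). This follows from a theorem on monotone rank-two chains that satisfy the inequality (C) below (Theorem 7).
- Under (1), with distinct rewards, greedy is optimal from all such beliefs and at all horizons exactly when $\det P=0$ (Theorem 9).
- From the steady state, optimality persists on an open set of matrices around almost every matrix covered by Corollary 8 (Theorem 10). These sets include strongly correlated channels that violate the hypotheses of [5].

Section 2 sets up the problem, and Section 3 reduces each belief to a scalar. Section 4 measures the value of side information supplied by a genie. Section 5 uses this to bound the cost of a non-greedy decision. The optimality results are in Section 6, and Section 7 concludes. The longer proofs are in the appendices.

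## 2 Problem Setup

### 2.1 Channel Model

There are $N\ge2$ users. Their channels are independent Markov chains on $\{1,\dots,K\}$ with a common transition matrix $P=(p_{ij})$, whose rows are $\mathbf p_1,\dots,\mathbf p_K$. We call $P$ *monotone* if $\mathbf p_1\le_{st}\dots\le_{st}\mathbf p_K$, where $\le_{st}$ is first-order stochastic dominance. The model of [1] has $K=3$ and
$$p_{11}\ge p_{21}\ge p_{31},\qquad p_{22}\ge p_{12}\ge p_{32},\qquad p_{33}\ge p_{23}\ge p_{13}. \tag{1}$$
Every such matrix is monotone.

Let $\mathcal H$ be the convex hull of the rows of $P$. It contains every stationary vector $\mathbf p_{ss}$ and every belief that can occur after the first slot.

### 2.2 Scheduling Problem

In each slot the scheduler serves one user, observes its state $j$ and earns $\alpha_j$. The column vector $\alpha$ is nondecreasing. Rewards are discounted by a factor $\beta\in(0,1]$. A policy may use all past actions and observations.

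### 2.3 Formal Problem Definition

*Belief vector:* The belief of a user is the conditional law of its current state. The beliefs form a sufficient statistic [11]. A user observed in state $j$ has next belief $\mathbf p_j$, and a waiting user with belief $\pi$ has next belief $\pi P$. We write $y$ for a list of $N-1$ beliefs and $z$ for a list of $N-2$ beliefs. Maps act on lists entrywise, and $z'=zP$.

*Optimal reward:* Put $V_0=Q_0=0$. With $n\ge1$ slots left,
$$Q_n(\pi;y)=\pi\alpha+\beta\sum_j\pi(j)V_{n-1}(\mathbf p_j,yP),\qquad V_n(\pi_1,\dots,\pi_N)=\max_iQ_n(\pi_i;\pi_{-i}). \tag{2}$$
Thus $Q_n(\pi;y)$ is the best reward attainable if the user with belief $\pi$ is served first.

*Loss and advantage:* Define
$$L_n(\pi;y)=V_n(\pi,y)-Q_n(\pi;y)\ge0,\qquad D_n(\pi,\sigma;z)=Q_n(\pi;\sigma,z)-Q_n(\sigma;\pi,z).$$
The function $D_n$ is antisymmetric in $\pi,\sigma$, and
$$L_n(\sigma;\pi,z)=D_n(\pi,\sigma;z)+L_n(\pi;\sigma,z). \tag{3}$$

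*Greedy policy:* Serve a user that maximizes $\pi_i\alpha$, breaking ties arbitrarily.

*Sum reward:* This is the long-run average reward from the steady state, taken as a limit inferior. It is the criterion of [1]. A policy that is optimal for every finite horizon and every $\beta$ also maximizes the sum reward and the infinite-horizon discounted reward. We therefore work with finite horizons.

Write $\|x\|=\frac12\sum_j|x_j|$ and $\kappa(P)=\max_{i,j}\|\mathbf p_i-\mathbf p_j\|$. The following facts are standard; the convexity goes back to [11].

**Lemma 1.** *The function $V_n$ is symmetric, and it is convex and piecewise linear in each belief. The function $Q_n$ is affine in its first argument and convex in each other argument. Hence $D_n$ is concave in its first argument. If $\kappa(P)<1$, then $V_n$ and $Q_n$ are Lipschitz in each belief with constant $\Lambda=(\alpha_K-\alpha_1)/(1-\kappa(P))$.*

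*Proof.* All claims follow by induction from (2). For the last one, a vector $x$ with zero sum satisfies $|xf|\le\|x\|(\max f-\min f)$ and $\|xP\|\le\kappa(P)\|x\|$. So if $V_{n-1}$ has constant $\Lambda$, then $Q_n$ has constant $\alpha_K-\alpha_1+\kappa(P)\Lambda=\Lambda$ in its first argument and $\kappa(P)\Lambda$ in the others. Taking a maximum preserves the bound. □

## 3 Structure of the Greedy Policy

In Sections 3–5, $P$ is monotone and has rank two. Its rows then lie in order on a segment:
$$\mathbf p_j=\ell(\theta_j),\qquad \ell(u)=(1-u)\mathbf p_1+u\mathbf p_K,\qquad 0=\theta_1\le\dots\le\theta_K=1.$$
We identify the belief $\ell(u)\in\mathcal H$ with the number $u\in[0,1]$.

A served user with belief $u$ has a random next belief $U_u$, equal to $\theta_j$ when state $j$ is drawn from $\ell(u)$. The law of $U_u$ is the mixture of the laws of $U_0$ and $U_1$ with weights $1-u$ and $u$. Monotonicity gives $U_0\le_{st}U_1$. Variables $U$ in different arguments of a function are always taken to be independent. Put
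$$a=\mathrm EU_1,\qquad b=\mathrm EU_0,\qquad \lambda=a-b\ge0.$$
A waiting user moves from $u$ to
$$\tau u=b+\lambda u=\mathrm EU_u.$$
The number $\lambda$ is the second eigenvalue of $P$. If $\lambda<1$, the steady state is $u_{ss}=b/(1-\lambda)$.

Two cases are trivial. If $\mathbf p_1\alpha=\mathbf p_K\alpha$, all policies earn the same expected reward. If $a=0$, all beliefs equal $0$ after one slot, whatever the action. Greedy is optimal in both cases, and we exclude them from now on. After an increasing affine change of the rewards we may assume that $\ell(u)\alpha=u$. Then (2) becomes
$$Q_n(u;s,z)=u+\beta\,\mathrm EV_{n-1}(U_u,\tau s,z'). \tag{4}$$
Since $\tau$ is nondecreasing, we obtain the following description.

**Lemma 2.** *The greedy policy can be implemented with a queue sorted by scalar belief. The head of the queue is served and, after reporting state $j$, is reinserted with belief $\theta_j$. The other users keep their relative order.*

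If $b<\theta_j<a$, the served user can reenter in the middle of the queue. This is the situation excluded in [5].

Our hypothesis on $P$ is
$$(1-\lambda)\delta\le b,\qquad\text{where}\quad \delta=\sum_{j:\,0<\theta_j<1}(p_{Kj}-p_{1j})^+(1-\theta_j). \tag{C}$$
Equivalently, the constant
$$\gamma=\frac{b-(1-\lambda)\delta}{a}=1-\frac{\lambda+(1-\lambda)\delta}{a}$$
is nonnegative. Note that $\gamma\le1$.

Condition (C) holds whenever $p_{Kj}\le p_{1j}$ for all $1<j<K$, since then $\delta=0$. It also holds whenever $u_{ss}\ge1/2$, since $\delta\le1-a\le1-u_{ss}$.

## 4 Comparison with a Genie-Aided System

A belief $s$ is a mixture of the beliefs $0$ and $1$. Suppose a genie reveals which component is in force. For a convex value function $f$ on $[0,1]$, the gain from this information is
$$\Gamma f(s)=(1-s)f(0)+sf(1)-f(s)\ge0.$$
The function $f+\Gamma f$ is affine, and $\Gamma$ annihilates affine functions. The first lemma says that the genie's information is worth less when it is one slot old.

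**Lemma 3.** *If $f$ is convex and piecewise linear on $[0,1]$, then $0\le\Gamma(f\circ\tau)\le\Gamma f$.*

*Proof.* Up to an affine term, $f$ is a nonnegative combination of functions $(s-k)^+$ with $k\in[0,1]$. For one such function,
$$\Gamma f(s)=\min\{s(1-k),(1-s)k\}.$$
If $k\notin[b,a]$, then $f\circ\tau$ is affine. Otherwise
$$\Gamma(f\circ\tau)(s)=\min\{s(a-k),(1-s)(k-b)\},$$
which is nonnegative and no larger than $\Gamma f(s)$. □

For given $n\ge1$ and $z$, define the convex functions
$$\phi_i(s)=\mathrm EV_{n-1}(U_i,s,z'),\qquad i=0,1. \tag{5}$$

**Lemma 4.** *For every $w\in[0,1]$,*
$$D_n(w,0;z)\le w+\beta\big[\Gamma\phi_0(\tau w)-\mathrm E\,\Gamma\phi_0(U_w)\big]. \tag{6}$$

*Proof.* By (4),
$$D_n(w,0;z)=w+\beta\big[\mathrm EV_{n-1}(U_w,b,z')-\phi_0(\tau w)\big].$$
Jensen's inequality and symmetry give
$$\mathrm EV_{n-1}(U_w,b,z')\le \mathrm EV_{n-1}(U_w,U_0,z')=\mathrm E\phi_0(U_w).$$
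Since $\phi_0+\Gamma\phi_0$ is affine and $\mathrm EU_w=\tau w$, the difference $\mathrm E\phi_0(U_w)-\phi_0(\tau w)$ equals the bracket in (6). □

## 5 Bounds on the Cost of a Non-Greedy Decision

We say that *greedy is optimal up to $n$* if $L_k(u;y)=0$ whenever $k\le n$ and $u\ge\max y$. This holds trivially for $n=0$.

The next bound plays the role of the two-state inequality in [3, 4], by which a cyclic shift of the service order costs at most one unit of reward. No cyclic order is available here, so we use Lemma 4 instead.

**Proposition 5.** *Suppose that greedy is optimal up to $n$. Then, for every $y$, the function $L_n(\cdot\,;y)$ is nonincreasing, and*
$$L_n(0;y)\le\frac1a,\qquad \Gamma[V_n(\cdot,y)](s)\le\frac{1-s}{a}. \tag{7}$$

*Proof.* The function $L_n(\cdot\,;y)$ is convex, nonnegative and zero at $1$, so it is nonincreasing. It differs from $V_n(\cdot,y)$ by an affine function. Hence
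$$\Gamma[V_n(\cdot,y)](s)=(1-s)L_n(0;y)+sL_n(1;y)-L_n(s;y), \tag{8}$$
and the first bound in (7) implies the second.

We prove the first bound by induction, the case $n=0$ being trivial. Write $y=(w,z)$ with $w=\max y$. By (3), (6) and the induction hypothesis,
$$L_n(0;y)=D_n(w,0;z)\le w+\frac{1-\tau w}{a}\le\frac1a,$$
because $\tau w=aw+b(1-w)\ge aw$. □

The next proposition is the central estimate. Its proof uses the negative term in (6), which was discarded above.

**Proposition 6.** *Let $n\ge1$, and suppose that greedy is optimal up to $n-1$. Then, for every $z$,*
$$\mathrm ED_n(U_1,U_0;z)\le1-\gamma.$$

The proof is in Appendix A.

## 6 On the Optimality of the Greedy Policy

**Theorem 7.** *Let $P$ be a monotone $K$-state matrix of rank two that satisfies (C), and let $\alpha$ be nondecreasing. Then greedy is optimal among all policies, for every $N\ge2$, every horizon, every $\beta\in(0,1]$ and all initial beliefs in $\mathcal H$.*

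The proof is in Appendix B. For $K=2$ we have $\delta=0$, and we recover the theorem of [3] on positively correlated channels for initial beliefs in $\mathcal H$.

**Corollary 8.** *Let $K=3$, and let $P$ satisfy (1). If $p_{12}=p_{22}=p_{32}$, or if $\mathbf p_1=\mathbf p_2$, then the conclusion of Theorem 7 holds. In particular, greedy maximizes the sum reward, and Conjecture 13 of [1] is true.*

*Proof.* In both cases the rows are collinear. If they coincide, all policies are equivalent. Otherwise $P$ has rank two. Then $\delta=0$, because $p_{32}=p_{12}$ in the first case and $\theta_2=0$ in the second. □

The condition $p_{23}p_{31}\ge p_{21}p_{13}$ is not used. The corollary therefore also covers the matrices with constant middle column that are of type II in the terminology of [1], that is, with $\mathbf p_2\alpha<\mathbf p_{ss}\alpha$.

When the rewards are distinct, no further matrix satisfying (1) can be added to Corollary 8.

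**Theorem 9.** *Let $K=3$, let $P$ satisfy (1), and let $\alpha_1<\alpha_2<\alpha_3$. Fix $N\ge2$ and $\beta\in(0,1]$. The following are equivalent.*

*(a) Greedy is optimal for every horizon and all initial beliefs in $\mathcal H$.*

*(b) Greedy is optimal for horizon two and all initial beliefs in $\mathcal H$.*

*(c) $\det P=0$.*

*(d) Either $p_{12}=p_{22}=p_{32}$ or $\mathbf p_1=\mathbf p_2$.*

The proof is in Appendix C. The beliefs at which greedy fails there need not be reachable from the steady state. A system started in steady state visits only beliefs in
$$\mathcal S(P)=\{\mathbf p_jP^k:1\le j\le K,\ k\ge0\}\cup\{\mathbf p_{ss}\}.$$
On this set, exact optimality survives perturbations that increase the rank.

**Theorem 10.** *Let $P^0$ be a monotone rank-two matrix with $\kappa(P^0)<1$ that satisfies (C) strictly. Suppose that the numbers*
$$\mathbf p^0_j(P^0)^k\alpha,\qquad 1\le j\le K,\quad k\ge0, \tag{9}$$
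*are pairwise distinct. Then there is $\varepsilon>0$, depending only on $P^0$ and $\alpha$, with the following property. For every stochastic matrix $P$ with $\max_j\|\mathbf p_j-\mathbf p_j^0\|\le\varepsilon$, greedy is optimal for every $N\ge2$, every horizon, every $\beta\in(0,1]$ and all initial beliefs in $\mathcal S(P)$. In particular, it maximizes the sum reward.*

The proof is in Appendix D. For a matrix satisfying (1) with constant middle column, distinctness in (9) implies the other hypotheses. Indeed, it gives rank two and $b=\tau0>0$, while $\delta=0$ and $\kappa(P^0)=\lambda\le1-b$.

As an example, take $\alpha=[0\ \alpha_2\ 1]^T$ and
$$P^0=\begin{bmatrix}0.85&0.10&0.05\\0.30&0.10&0.60\\0.05&0.10&0.85\end{bmatrix}.$$
Here $\lambda=4/5$, $\theta_2=11/16$ and $u_{ss}=19/32$. After normalization, the numbers (9) are $u_{ss}+\frac{m}{32}(4/5)^k$ with $m\in\{-19,3,13\}$. They are distinct, so Theorem 10 applies.

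In this example $b<\theta_2<a$. Both $\mathbf p_3P\le_{st}\mathbf p_2$ and $\mathbf p_1P\ge_{st}\mathbf p_2$ therefore fail throughout a neighborhood of $P^0$, and [5] does not apply there. The separation condition of [6] fails at $P^0$ for $\beta>5/8$.

Each equality between two of the numbers (9) is a polynomial equation in the entries of the matrix. The example shows that none of these countably many equations holds identically on the family with constant middle column. Hence, if $\alpha_1<\alpha_3$, Theorem 10 applies to almost every member of that family satisfying (1).

## 7 Conclusion

Under the ordering (1), greedy scheduling is globally optimal for every singular transition matrix, for any number of users and all initial beliefs in $\mathcal H$. This includes the case conjectured in [1]. With distinct rewards, the same statement fails for every nonsingular matrix satisfying (1). From the steady state, however, greedy remains optimal on open sets of nonsingular matrices.

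Two questions remain open. We do not know whether (C) can be dropped for monotone rank-two chains outside the class (1). We have also not characterized all matrices for which greedy maximizes the sum reward.

## A Proof of Proposition 6

Fix $z$, let $\phi_i$ be as in (5), and put $q_i(s)=Q_n(i;s,z)$ for $i=0,1$. By (4), $q_i(s)=i+\beta\phi_i(\tau s)$. Lemma 3 and Proposition 5, applied at horizon $n-1$, give
$$0\le\Gamma q_i(s)\le\beta\,\Gamma\phi_i(s)\le\frac{1-s}{a}. \tag{10}$$
Put $g_{ik}=\mathrm E\,\Gamma q_i(U_k)\ge0$ for $i,k\in\{0,1\}$.

Since $Q_n$ is affine in its first argument,
$$\mathrm ED_n(U_1,U_0;z)=a\,\mathrm Eq_1(U_0)+(1-a)\mathrm Eq_0(U_0)-b\,\mathrm Eq_1(U_1)-(1-b)\mathrm Eq_0(U_1).$$
Substitute $q_i(s)=(1-s)q_i(0)+sq_i(1)-\Gamma q_i(s)$. The terms in $q_0(0)$ and $q_1(1)$ cancel. The coefficients of $q_1(0)$ and $q_0(1)$ are $\lambda$ and $-\lambda$. Hence
$$\begin{aligned}\mathrm ED_n(U_1,U_0;z)&=\lambda D_n(1,0;z)-ag_{10}-(1-a)g_{00}+bg_{11}+(1-b)g_{01}\\&=\lambda\big[D_n(1,0;z)+g_{01}\big]+b(g_{11}-g_{10})+(1-a)(g_{01}-g_{00})-\lambda g_{10}.\end{aligned} \tag{11}$$

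By (10), $g_{01}\le\beta\,\mathrm E\,\Gamma\phi_0(U_1)$. The right side is exactly the term subtracted in (6) when $w=1$. Therefore
$$D_n(1,0;z)+g_{01}\le1+\beta\,\Gamma\phi_0(a)\le1+\frac{1-a}{a}=\frac1a. \tag{12}$$

The function $\Gamma q_i$ vanishes at $0$ and $1$, so (10) also gives
$$g_{i1}-g_{i0}=\sum_j(p_{Kj}-p_{1j})\,\Gamma q_i(\theta_j)\le\frac\delta a. \tag{13}$$

Insert (12) and (13) into (11) and drop $-\lambda g_{10}$. Since $b+(1-a)=1-\lambda$, we obtain the bound $(\lambda+(1-\lambda)\delta)/a=1-\gamma$. □

## B Proof of Theorem 7

We prove the following statement by induction on $n$. When $N=2$, the condition on $z$ is vacuous.

> $(\mathrm H_n)$ If $u\ge\max z$ and $0\le s<\bar s\le1$, then $D_n(\bar s,u;z)-D_n(s,u;z)\ge\gamma(\bar s-s)$.

Since $D_n(u,u;z)=0$ and $\gamma\ge0$, this gives $D_n(s,u;z)\le0$ for $s\le u$. Thus every user with the largest belief attains the maximum in (2), and the theorem follows.

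Statement $(\mathrm H_1)$ holds because $D_1(s,u;z)=s-u$ and $\gamma\le1$. Let $n\ge2$ and assume $(\mathrm H_k)$ for all $k<n$. Then greedy is optimal up to $n-1$. Fix $u,z,s,\bar s$ as in $(\mathrm H_n)$ and put $h=\bar s-s$.

*Raising the belief of a waiting user.* By Proposition 5, $L_{n-1}(\cdot\,;y)$ is nonincreasing. So the increments of $V_{n-1}(\cdot,y)$ are at most those of the affine function $Q_{n-1}(\cdot\,;y)$. By (4),
$$\begin{aligned}Q_n(u;\bar s,z)-Q_n(u;s,z)&\le\beta\,\mathrm E\big[Q_{n-1}(\tau\bar s;U_u,z')-Q_{n-1}(\tau s;U_u,z')\big]\\&=h\beta\,\mathrm E\big[Q_{n-1}(U_1;U_u,z')-Q_{n-1}(U_0;U_u,z')\big].\end{aligned} \tag{14}$$

*Raising the belief of the served user.* By (4),
$$Q_n(\bar s;u,z)-Q_n(s;u,z)=h\Big\{1+\beta\,\mathrm E\big[V_{n-1}(U_1,\tau u,z')-V_{n-1}(U_0,\tau u,z')\big]\Big\}.$$
We have $\tau u\ge\max z'$. At the beliefs $(x,\tau u,z')$, one of the first two users is therefore greedy, and hence optimal. Thus
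$$V_{n-1}(x,\tau u,z')=Q_{n-1}(\tau u;x,z')+D_{n-1}(x,\tau u;z')^+. \tag{15}$$
The last term is nondecreasing in $x$ by $(\mathrm H_{n-1})$. Its mean at $x=U_1$ is therefore at least its mean at $x=U_0$. Also $Q_{n-1}(\tau u;x,z')=\mathrm EQ_{n-1}(U_u;x,z')$. It follows that
$$Q_n(\bar s;u,z)-Q_n(s;u,z)\ge h\Big\{1+\beta\,\mathrm E\big[Q_{n-1}(U_u;U_1,z')-Q_{n-1}(U_u;U_0,z')\big]\Big\}. \tag{16}$$

*Comparison.* Subtracting (14) from (16) gives
$$D_n(\bar s,u;z)-D_n(s,u;z)\ge h\Big\{1+\beta\big[\mathrm ED_{n-1}(U_u,U_1;z')-\mathrm ED_{n-1}(U_u,U_0;z')\big]\Big\}.$$
Let $M=\mathrm ED_{n-1}(U_1,U_0;z')$. By antisymmetry, $D_{n-1}$ has mean zero at two independent, identically distributed arguments. The law of $U_u$ is a mixture of those of $U_0$ and $U_1$, so the two expectations in the bracket are $-(1-u)M$ and $uM$. The right side therefore equals $h(1-\beta M)$.

By Proposition 6, $1-\beta M\ge1-\beta(1-\gamma)\ge\gamma$. This proves $(\mathrm H_n)$. □

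## C Proof of Theorem 9

Corollary 8 gives (d)⇒(a), and (a)⇒(b) is trivial.

*(c)⇒(d).* The rows of a singular stochastic $3\times3$ matrix are collinear. By monotonicity, $\mathbf p_2=(1-\theta)\mathbf p_1+\theta\mathbf p_3$ for some $\theta\in[0,1]$. By (1),
$$0\le p_{22}-p_{12}=\theta(p_{32}-p_{12})\le0.$$
So either $\theta=0$ or the middle column is constant.

*(b)⇒(c).* Suppose that $\det P\ne0$, and normalize $\alpha=[0\ \alpha_2\ 1]^T$. The rows are distinct and stochastically ordered, so $r=P\alpha$ satisfies $r_1<r_2<r_3$. The set $\mathcal H$ has nonempty interior in the probability simplex.

Let all entries of $z$ equal $\mathbf p_1$. Every $\sigma\in\mathcal H$ satisfies $\sigma r\ge\mathbf p_1r$. Hence, for $\pi,\sigma\in\mathcal H$,
$$Q_2(\pi;\sigma,z)=\pi\alpha+\beta\sum_j\pi(j)\max\{r_j,\sigma r\}.$$

Put $x=[1-\alpha_2,\,-1,\,\alpha_2]$. This vector has zero sum, and $x\alpha=0$. Take an interior point $\pi$ of $\mathcal H$ with $\pi r\ne r_2$. Then $r_1<\pi r<r_3$, and for all small real $t$,
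$$D_2(\pi+tx,\pi;z)=\begin{cases}\beta t\displaystyle\sum_{j=2,3}\pi(j)\big[x_1(r_j-r_1)+xr\big],&\pi r<r_2,\\[3mm] \beta t\displaystyle\sum_{j=1,2}\pi(j)\big[x_3(r_3-r_j)-xr\big],&\pi r>r_2.\end{cases}$$
The two brackets in the first sum differ by $x_1(r_3-r_2)\ne0$. Those in the second sum differ by $x_3(r_2-r_1)\ne0$. So neither sum vanishes on an open set, and we can choose $\pi$ and $t$ such that $\pi+tx$ is interior and $D_2(\pi+tx,\pi;z)<0$.

The beliefs $\pi+tx$ and $\pi$ have the same immediate reward. By continuity, some $\sigma\in\mathcal H$ near $\pi+tx$ satisfies $\sigma\alpha>\pi\alpha\ge\mathbf p_1\alpha$ and $D_2(\sigma,\pi;z)<0$. At the beliefs $(\sigma,\pi,z)$, the unique greedy action is strictly suboptimal. Thus (b) fails. □

## D Proof of Theorem 10

We first repeat the induction of Appendix B with error terms, and check that they do not accumulate with the horizon. We then show that any two beliefs in $\mathcal S(P)$ differ in a direction nearly parallel to the segment of $P^0$.

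### D.1 Notation

In this appendix, $\ell,\theta_j,U_u,\tau,a,b,\lambda,\delta,\gamma$ refer to $P^0$, and rewards are normalized so that $\ell(u)\alpha=u$. The functions $V,Q,L,D$ refer to $P$, and $z'=zP$. A scalar argument $s$ stands for $\ell(s)$. The numbers (9) are now $\tau^k\theta_j$, and their distinctness gives $0<b<a<1$. By hypothesis, $\gamma>0$.

Put $\kappa_0=\kappa(P^0)$, $\Delta=P-P^0$ and $d=\ell(1)-\ell(0)$. Take $\varepsilon=(1-\kappa_0)\eta$, where $0<\eta\le1/4$ will be chosen small. Then $\kappa(P)\le(1+\kappa_0)/2$. So $P$ has a unique steady state, all beliefs converge to it under $P$, and the Lipschitz constant in Lemma 1 is bounded uniformly. Every constant implied by $O(\cdot)$ below depends only on $P^0$ and $\alpha$.

If $\|\pi-\ell(s)\|\le\eta$, then
$$\|\pi P-\ell(\tau s)\|\le\|\pi\Delta\|+\|(\pi-\ell(s))P^0\|\le\varepsilon+\kappa_0\eta=\eta. \tag{17}$$
Let $\mathcal B_u$ be the set of beliefs within distance $\eta$ of $\ell([0,u])$. A list is said to be in $\mathcal B_u$ if all its entries are. By (17), $\mathcal B_uP\subseteq\mathcal B_{\tau u}$. The rows of $P$ lie in $\mathcal B_1$.

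Changing two arguments of $V_{n-1}$ in (2) and applying Lemma 1, we obtain
$$Q_n(u;s,z)=u+\beta\,\mathrm EV_{n-1}(U_u,\tau s,z')+O(\eta). \tag{18}$$
The list $z'$ is exact, so the error does not depend on $N$. Using (18) in place of (4), the proof of Lemma 4 gives (6) with an added $O(\eta)$.

### D.2 The induction

We show that, for small $\eta$, the following holds for all $n$.

> $(\mathrm H'_n)$ If $z$ is in $\mathcal B_u$ and $0\le s<\bar s\le1$, then $D_n(\bar s,u;z)-D_n(s,u;z)\ge\frac\gamma2(\bar s-s)$.

The case $n=1$ is immediate. Let $n\ge2$ and assume $(\mathrm H'_k)$ for all $k<n$. In Steps 1–3, $k<n$.

*Step 1.* Let $y$ be in $\mathcal B_u$. Each $y_i$ is within $\eta$ of some $\ell(s_i)$ with $s_i\le u$. By $(\mathrm H'_k)$,
$$D_k(y_i,u;y_{-i})\le D_k(s_i,u;y_{-i})+O(\eta)\le O(\eta).$$
Since $L_k(u;y)=\max_iD_k(y_i,u;y_{-i})^+$, we have
$$L_k(u;y)=O(\eta). \tag{19}$$
Now let $z$ be in $\mathcal B_u$ and $x\in[0,1]$. Applying (19) to the larger of $x$ and $u$ gives
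$$V_k(x,u,z)=Q_k(u;x,z)+D_k(x,u;z)^++O(\eta). \tag{20}$$

*Step 2.* Let $\rho_k$ be the supremum of $L_k(0;y)$ over lists $y$ in $\mathcal B_1$. By the identity (8) and by (19), every such list satisfies
$$\Gamma[V_k(\cdot,y)](s)\le(1-s)\rho_k+O(\eta).$$
Given $y$, choose $s_i$ with $\|y_i-\ell(s_i)\|\le\eta$. Let $w$ be the largest $s_i$, and let $z$ be the list of the remaining entries of $y$. Then $z$ is in $\mathcal B_w$. For $k\ge1$, Lemma 1, (3), (19) and (6) give
$$L_k(0;y)=D_k(w,0;z)+O(\eta)\le w+(1-\tau w)\rho_{k-1}+O(\eta).$$
We have $w+(1-\tau w)/a\le1/a$ and $1-\tau w\le1-b$. Therefore
$$(\rho_k-1/a)^+\le(1-b)(\rho_{k-1}-1/a)^++O(\eta).$$
Since $b>0$ and $\rho_0=0$, we get $\rho_k\le1/a+O(\eta)$ uniformly in $k$. So (7) holds with an added $O(\eta)$ for all lists in $\mathcal B_1$.

*Step 3.* Consider Appendix A with $z$ in $\mathcal B_1$. The functions $q_i$ are still convex, and the identity (11) is still exact. By (18), $q_i(s)=i+\beta\phi_i(\tau s)+O(\eta)$. By Lemma 3 and Step 2, the upper bounds in (10) hold with an added $O(\eta)$. So do (12) and (13), where the weights in (13) are those of $P^0$. Hence
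$$\mathrm ED_k(U_1,U_0;z)\le1-\gamma+O(\eta). \tag{21}$$

*Step 4.* Fix $u,z,s,\bar s$ as in $(\mathrm H'_n)$ and put $h=\bar s-s$. We need (14) and (16) with errors $O(\eta)h$.

The left side of (16) equals $h[Q_n(1;u,z)-Q_n(0;u,z)]$ exactly. Apply (18) to the bracket. The list $z'$ is in $\mathcal B_{\tau u}$, so (20) can replace (15), and $(\mathrm H'_{n-1})$ supplies the required monotonicity. This proves (16) with error $O(\eta)h$.

For (14), put $\sigma=\ell(s)P$, $\bar\sigma=\ell(\bar s)P$ and $t=\lambda h/(1-\tau s)$. Then $(1-t)\tau s+t=\tau\bar s$ and $0\le t\le\min\{1,h/(1-a)\}$. Consequently
$$\bar\sigma-\big[(1-t)\sigma+t\,\ell(1)\big]=h\,d\Delta+t\,\ell(s)\Delta,$$
and this vector has norm $O(\eta)h$. For $y$ in $\mathcal B_1$, convexity, Lemma 1 and (19) give
$$L_{n-1}(\bar\sigma;y)\le(1-t)L_{n-1}(\sigma;y)+tL_{n-1}(1;y)+O(\eta)h\le L_{n-1}(\sigma;y)+O(\eta)h.$$
Taking $y=(\mathbf p_j,z')$, we obtain
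$$\begin{aligned}V_{n-1}(\bar\sigma,y)-V_{n-1}(\sigma,y)&\le h\big[Q_{n-1}(\ell(1)P;y)-Q_{n-1}(\ell(0)P;y)+O(\eta)\big]\\&=h\big[Q_{n-1}(a;\theta_j,z')-Q_{n-1}(b;\theta_j,z')+O(\eta)\big].\end{aligned}$$
Average over $j$ with the weights $\ell(u)$ and use the exact recursion (2). This proves (14) with error $O(\eta)h$.

The comparison at the end of Appendix B, together with (21), now yields
$$D_n(\bar s,u;z)-D_n(s,u;z)\ge h(\gamma-O(\eta)).$$
The implied constant does not depend on $n$, $N$ or $\beta$. One sufficiently small $\eta$ therefore gives $(\mathrm H'_n)$ for all $n$.

Taking $u=\bar s=1$ in $(\mathrm H'_n)$ gives $D_n(1,w;z)\ge\frac\gamma2(1-w)$. The function $D_n(\cdot,w;z)$ is concave and vanishes at $w$. Hence, for $z$ in $\mathcal B_1$,
$$D_n(u,w;z)\ge\tfrac\gamma2(u-w)\qquad(0\le w\le u\le1). \tag{22}$$

### D.3 Comparison of reachable beliefs

Write $\mathbf p_jP^\infty=\mathbf p_{ss}$ and $\tau^\infty\theta_j=u_{ss}$, where $u_{ss}$ is the fixed point of $\tau$. By (17), $\mathbf p_jP^k$ is within $\eta$ of $\ell(\tau^k\theta_j)$ for $0\le k\le\infty$. In particular, $\mathcal S(P)\subseteq\mathcal B_1$. Put
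$$c=\inf\big\{|\theta_i-\tau^k\theta_j|:\ 0\le k\le\infty,\ (j,k)\ne(i,0)\big\}.$$
The terms with finite $k$ are nonzero by hypothesis. They converge to $|\theta_i-u_{ss}|$, which is nonzero because $\tau\theta_i\ne\theta_i$. Hence $c>0$.

Let $A=\max\{2/c,\,8/\lambda\}$, and require $A\eta\le\lambda/2$. Call a vector *aligned* if it equals $h(d+e)$, where $h\ne0$, $e$ has zero sum, and $\|e\|\le A\eta$.

Multiplication by $P$ preserves alignment. Indeed, with $\theta$ the column vector of the $\theta_j$,
$$(d+e)P=(\lambda+e\theta)\,d+(d+e)\Delta.$$
Here $\lambda+e\theta\ge\lambda/2$, and the last term has zero sum and norm at most $4\eta$. The new error vector thus has norm at most $8\eta/\lambda\le A\eta$.

Let $\pi=\mathbf p_iP^k$ and $\sigma=\mathbf p_jP^l$ be distinct elements of $\mathcal S(P)$ with $\pi\alpha\ge\sigma\alpha$. Put $u=\tau^k\theta_i$, $w=\tau^l\theta_j$ and $m=\min\{k,l\}<\infty$. The vector $\mathbf p_iP^{k-m}-\mathbf p_jP^{l-m}$ is within $2\eta$ of $h_0d$ for some $h_0$ with $|h_0|\ge c$, so it is aligned. Multiplying by $P^m$ shows that
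$$\pi-\sigma=h(d+e),\qquad h\ne0,\quad\|e\|\le A\eta.$$
Apply both sides to $\alpha$ and use $d\alpha=1$. For small $\eta$ this gives $h>0$ and $h=u-w+O(\eta)$.

We claim that $D_n(\pi,\sigma;z)>0$ for every $n\ge1$ and every $z$ in $\mathcal B_1$, once $\eta$ is small enough.

- *Case $m=0$.* Then $|u-w|\ge c$, and hence $u-w\ge c$. By (22) and Lemma 1, $D_n(\pi,\sigma;z)\ge\gamma c/2-O(\eta)>0$.

- *Case $m\ge1$.* Then $u,w\le a<1$, so $t=h/(1-w)$ lies in $(0,1]$ for small $\eta$, and $t\le h/(1-a)$. The belief
$$\xi=(1-t)\sigma+t\,\ell(1)=\sigma+hd+t(\ell(w)-\sigma)$$
is within $O(\eta)h$ of $\pi$. By concavity and (22),
$$D_n(\xi,\sigma;z)\ge tD_n(1,\sigma;z)\ge t\big[\tfrac\gamma2(1-w)-O(\eta)\big].$$
Lemma 1 then gives $D_n(\pi,\sigma;z)\ge h(\gamma/2-O(\eta))>0$.

All the requirements on $\eta$ depend only on $P^0$ and $\alpha$. Thus the greedy action attains the maximum in (2) whenever all beliefs lie in $\mathcal S(P)$. This set is closed under both belief updates, so greedy is optimal from every initial condition in it. □

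## References

[1] S. Murugesan and P. Schniter, "Opportunistic multiuser scheduling in a three state Markov-modeled downlink," arXiv:0904.1754, 2009.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Communications*, 2008. arXiv:0712.0035.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Information Theory*, 2009. arXiv:0811.0637.

[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," *Proc. Allerton Conf. on Communication, Control, and Computing*, 2009.

[5] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," *IEEE Trans. Information Theory*, 2014. arXiv:1305.6993.

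[6] K. Wang, "Optimality of myopic policy for restless multiarmed bandit with imperfect observation," arXiv:1602.00195, 2016.

[7] K. Wang, L. Chen, and J. Yu, "On optimality of myopic policy in multi-channel opportunistic access," *IEEE Trans. Communications*, 2017.

[8] K. Wang, J. Yu, L. Chen, P. Zhou, and M. Z. Win, "Optimal myopic policy for restless bandit: A perspective of eigendecomposition," *IEEE J. Selected Topics in Signal Processing*, 2022.

[9] K. Wang, L. Chen, J. Yu, and D. Zhang, "Optimality of myopic policy for multistate channel access," *IEEE Communications Letters*, pp. 300–303, 2016.

[10] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045, 2026.

[11] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, 1973.
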